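# Larger step sizes in a projected dynamical system for strongly pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the system $\dot x=\lambda\{-x+P_\Omega(x-\alpha F(x))\}$ in $\mathbb R^n$, where $F$ is $L$-Lipschitz continuous and strongly pseudomonotone on a closed convex set $\Omega$ with modulus $\gamma\le L$. Published stability results for this class require $\alpha L$ to be of order $\gamma/L$. Under the same assumptions, we prove global exponential stability when $\alpha L\le c$ if $n\le2$, and when $\alpha L\le c\,(\gamma/(\sqrt n\,L))^{2n/(4n+1)}$ if $n\ge3$, where $c>0$ is an absolute constant. We also construct examples in $\mathbb R^3$ with a periodic trajectory and $\alpha L$ of order $(\gamma/L)^{1/3}$. Hence a step size rule independent of $\gamma$ exists if and only if $n\le2$.

**Keywords** Global exponential stability · Projected dynamical system · Strong pseudomonotonicity · Step size · Periodic trajectory

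## 1 Introduction

This paper asks how large the step size $\alpha$ of a projected dynamical system can be before global exponential stability is lost. The system is a continuous-time version of the projection method for variational inequalities, and it is used as a neural network model for equilibrium and optimization problems. The admissible step size matters because it limits the rate of convergence that can be guaranteed.

For a strongly monotone operator with modulus $\gamma$ and Lipschitz constant $L$, Pappalardo and Passacantando [11] proved global exponential stability when $\alpha<2\gamma/L^2$. Hu and Wang [6] considered strongly pseudomonotone operators with $\gamma>2L$. Ha, Strodiot and Vuong [5, Theorem 2] removed this restriction and obtained the range $\alpha<2\gamma/L^2$ for all strongly pseudomonotone Lipschitz operators. The same range appears in the fixed-time analysis of Garg et al. [4]. Estimates of Vuong [12] enlarge it to $\alpha<4\gamma/L^2$, which is also the condition in the recent work of Meher, Panda and Pani [10, Proposition 2.1 and Theorem 3.2]. To our knowledge, this is the largest published range for the whole class. In terms of $\kappa=L/\gamma$, it reads $\alpha L<4/\kappa$.

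We make two contributions. First, in every fixed dimension, we improve the order of the admissible step size as $\kappa\to\infty$. For $n\le2$, the product $\alpha L$ may be a small absolute constant. For $n\ge3$, it may be of order $\kappa^{-2n/(4n+1)}$, which exceeds both $\kappa^{-1}$ and $\kappa^{-1/2}$ by a power of $\kappa$. Second, for $n\ge3$, we show that stability can fail when $\alpha L$ is of order $\kappa^{-1/3}$. We do not determine the optimal exponent between these bounds.

Our Lyapunov function is the sum of the squared distance to the solution and Fukushima's regularized gap function [3]. This combination is familiar from projection neural networks; see, e.g., [13]. For monotone operators its derivative has the right sign, but for pseudomonotone operators an error term appears. We control this term by cutting the trajectory into almost closed arcs and comparing each arc with a moving reference point. The construction of that point draws on two earlier ideas: asymptotic centers [2], and measuring the size of the remaining part of a curve, as in the theory of self-contracted curves [1,9].

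Section 2 fixes the setting. Section 3 proves the stability theorem, Sect. 4 constructs the periodic example, and Sect. 5 concludes.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\Omega\to\mathbb R^n$. Problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ such that
$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in\Omega .$$
We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure of a subset of $\mathbb R$. The letter $C$ denotes positive absolute constants, which may change from line to line.

**Definition 1** The operator $F$ is *strongly pseudomonotone* on $\Omega$ with modulus $\gamma>0$ if, for all $x,y\in\Omega$,
$$\langle F(x),y-x\rangle\ge0\implies\langle F(y),y-x\rangle\ge\gamma|y-x|^2 .$$
It is *$L$-Lipschitz* if $|F(x)-F(y)|\le L|x-y|$ for all $x,y$ in its domain.

A modulus can always be decreased, so assuming $\gamma\le L$ excludes no operator.

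Recall that the metric projection $P_\Omega$ is nonexpansive and satisfies
$$\langle z-P_\Omega(z),P_\Omega(z)-p\rangle\ge0\quad\forall z\in\mathbb R^n,\ p\in\Omega. \tag{1}$$
For $\lambda,\alpha>0$, we consider the system
$$\dot x=\lambda\{-x+P_\Omega(x-\alpha F(x))\}. \tag{2}$$

**Remark 1** To allow initial points outside $\Omega$, we fix any $L$-Lipschitz extension of $F$ to $\mathbb R^n$, for instance $F\circ P_\Omega$. Pseudomonotonicity is required only on $\Omega$. Solutions of (2) are then unique and global. With $y=P_\Omega(x-\alpha F(x))$, they satisfy
$$x(t)=e^{-\lambda t}x(0)+\int_0^t\lambda e^{\lambda(\sigma-t)}y(\sigma)\,d\sigma. \tag{3}$$
In particular, a trajectory starting in $\Omega$ stays in $\Omega$.

## 3 Global exponential stability

If $F$ is continuous and strongly pseudomonotone on $\Omega$, then VI$(F,\Omega)$ has exactly one solution $x^*$ [7, Theorem 2.1]. It is the only equilibrium of (2). Our main result is the following.

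**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $F$ be $L$-Lipschitz and strongly pseudomonotone on $\Omega\subset\mathbb R^n$ with modulus $\gamma\le L$. Suppose that*
$$\alpha L\le\begin{cases}c&\text{if }n\le2,\\[1mm] c\left(\dfrac{\gamma}{\sqrt n\,L}\right)^{2n/(4n+1)}&\text{if }n\ge3.\end{cases} \tag{4}$$
*Then $x^*$ is globally exponentially stable. More precisely, there is a constant $B$, depending only on $\alpha\gamma$, such that every solution of (2) satisfies*
$$|x(t)-x^*|\le B\,e^{-\lambda\alpha\gamma t/8}\,|x(0)-x^*|\quad\forall t\ge0 .$$

After a translation and a change of time, we may assume that $x^*=0$ and $\lambda=1$. Put
$$u=\alpha F,\qquad a=\alpha L,\qquad \mu=\alpha\gamma,\qquad \kappa=a/\mu\ge1 .$$
We take $c\le1/4$, so that $\mu\le a\le1/4$. The right-hand side of (2) is then 3-Lipschitz and vanishes at $0$.

Until the proof of Theorem 1, $x(\cdot)$ denotes a trajectory in $\Omega$. Along it, write $u=u(x(t))$ and
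$$y=P_\Omega(x-u),\qquad v=\dot x=y-x,\qquad \nu=-u-v,\qquad N_t(p)=\langle\nu(t),y(t)-p\rangle .$$
By (1), the affine function $N_t$ is nonnegative on $\Omega$. Also, $|\dot u|\le a|v|$ almost everywhere. Define
$$g=N_t(x(t))=\langle\nu,v\rangle\ge0,\qquad \ell=\langle u,x\rangle+N_t(0).$$
The regularized gap function and the Lyapunov function are
$$h(x)=\max_{q\in\Omega}\Big\{\langle u(x),x-q\rangle-\tfrac12|x-q|^2\Big\},\qquad V(x)=\tfrac12|x|^2+h(x).$$
The maximum is attained only at $q=y$, so $h=g+\frac12|v|^2$.

**Lemma 1** *For every fixed $p$ and every $t$,*
$$\frac{d}{dt}\,\tfrac12|x-p|^2=g+\langle u,p-x\rangle-N_t(p). \tag{5}$$
*Almost everywhere,*
$$\frac{d}{dt}\,\tfrac12|x|^2=g-\ell,\qquad \dot h=-g-\langle v,\dot u\rangle,\qquad \dot V=-\ell-\langle v,\dot u\rangle. \tag{6}$$
*Moreover,*
$$\ell\ge h-a^2|x|^2\qquad\text{and}\qquad \ell\ge\mu V. \tag{7}$$

*Proof* Identity (5) follows from $v=-u-\nu$ and $x=y-v$. Taking $p=0$ gives the first identity in (6). As a function of the pair $(x,u)$, the maximum defining $h$ is $C^1$ with gradient $(-\nu,-v)$. This gives the other two identities.

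Since $0$ solves the variational inequality, $\langle u(z),z\rangle\ge\mu|z|^2$ for $z\in\Omega$. Hence $\ell\ge\mu|x|^2$. From $N_t(0)\ge0$ and $\langle u(y),y\rangle\ge0$ we obtain
$$\langle v,y\rangle\le-\langle u(x),y\rangle\le a|v|(|x|+|v|).$$
Therefore
$$\ell=g+|v|^2-\langle v,y\rangle\ge h+\tfrac14|v|^2-a|v||x|\ge h-a^2|x|^2 .$$
Combining the two lower bounds with weights $1-\mu$ and $\mu$ yields $\ell\ge\mu h+\mu(1-\mu-a^2)|x|^2\ge\mu V$. □

It remains to control the term $-\langle v,\dot u\rangle$ in (6). The next lemma is the main tool. It uses pseudomonotonicity between points other than the solution.

**Lemma 2** *Let $r>0$ and let $I=[t_0,t_1]$ be an interval on which $|x|\le\sqrt2$. Suppose that*
$$|x(t_1)-x(t_0)|\le r,\qquad\int_Ig\,dt\le r. \tag{8}$$
*Put $\eta=1/(n+1)$. Then there is a continuous map $p:I\to\Omega$ such that, for all $t,t'\in I$,*
$$p(t)\in\eta x(t)+(1-\eta)\Omega,\qquad |p(t)-p(t')|\le8\sqrt r,\qquad \int_IN_t(p(t))\,dt\le\frac{4r}{\eta}.$$

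*Proof* Let $X=\operatorname{conv}x(I)\subset\Omega$. For $t\in I$ and $p\in\mathbb R^n$, define
$$D_t(p)=\tfrac12|x(t)-p|^2-\int_{t_0}^tg,\qquad \Lambda(p)=\max_{\sigma\in I}D_\sigma(p),$$
$$\Lambda_t(p)=\max\Big\{\max_{t\le\sigma\le t_1}D_\sigma(p),\ \Lambda(p)-4r\Big\}.$$
Then $\Lambda_t$ is nonincreasing in $t$, and $\Lambda-4r\le\Lambda_t\le\Lambda=\Lambda_{t_0}$. For $p\in X$, (5) and (8) give
$$\partial_tD_t(p)=\langle u(x(t)),p-x(t)\rangle-N_t(p),\qquad |D_{t_1}(p)-D_{t_0}(p)|<4r. \tag{9}$$

Let $p(t)$ minimize the 1-strongly convex function $\eta D_t+(1-\eta)\Lambda_t$ over $\mathbb R^n$, and let $\Psi(t)$ be the minimum value. By the subdifferential formula for a maximum,
$$p(t)=\eta x(t)+(1-\eta)\sum_i\xi_i\,x(\sigma_i), \tag{10}$$
where the $\xi_i$ are convex weights. Each $\sigma_i$ is *active*: either $\sigma_i\ge t$ and $D_{\sigma_i}=\Lambda_t$ at $p(t)$, or $D_{\sigma_i}-4r=\Lambda_t$ at $p(t)$. In particular, $p(t)\in X$ and the first assertion holds. On $X$, the minimized functions are uniformly Lipschitz in $t$. Hence $\Psi$ is Lipschitz and, by strong convexity, $p(\cdot)$ is continuous.

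Fix $t$ and write $p=p(t)$. We claim that
$$\langle u(x(t)),p-x(t)\rangle\le0. \tag{11}$$
Let $\sigma\ne t$ be active. If it is of the first kind, it maximizes $D_{\cdot}(p)$ on $[t,t_1]$ and is not the left endpoint. If it is of the second kind, it maximizes $D_{\cdot}(p)$ on $I$. In that case $\sigma\ne t_0$, because
$$D_{t_0}(p)-4r<D_{t_1}(p)\le\Lambda_t(p).$$
In both cases $\partial_\sigma D_\sigma(p)\ge0$, so $\langle u(x(\sigma)),p-x(\sigma)\rangle\ge0$ by (9).

If (11) were false, then $p\ne x(t)$, and every trajectory point $z$ in (10) would satisfy $\langle u(z),p-z\rangle\ge0$. Strong pseudomonotonicity would give $\langle u(p),p-z\rangle\ge\mu|p-z|^2$ for each of them. Averaging with the weights in (10) would yield $0\ge\mu\eta|p-x(t)|^2>0$. This proves (11).

For $t'>t$ we have $\Psi(t')\le\eta D_{t'}(p(t))+(1-\eta)\Lambda_t(p(t))$. By (9) and (11),
$$\dot\Psi(t)\le-\eta N_t(p(t))\le0\quad\text{a.e.}$$
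On the other hand, $\Psi(t_1)\ge\Psi(t_0)-4r$, by (9) and $\Lambda_{t_1}\ge\Lambda_{t_0}-4r$. The integral bound follows.

Finally, let $\bar p$ minimize $\Lambda$. By Carathéodory's theorem, $\bar p=\sum_{i=0}^n\zeta_i\,x(s_i)$ with convex weights $\zeta_i$ and $D_{s_i}(\bar p)=\Lambda(\bar p)$. We may assume that $\zeta_0\ge\eta$. For every $q$,
$$\eta D_{s_0}(q)+(1-\eta)\Lambda(q)\ge\sum_i\zeta_iD_{s_i}(q)\ge\sum_i\zeta_iD_{s_i}(\bar p)=\Lambda(\bar p).$$
Thus $\Psi(s_0)\ge\Lambda(\bar p)-4r$. Since $\Psi$ varies by at most $4r$, we get $\Psi\ge\Lambda(\bar p)-8r$ on $I$. Strong convexity now gives
$$\tfrac12|p(t)-\bar p|^2\le\Lambda(\bar p)-\Psi(t)\le8r,$$
which proves the remaining assertion. □

**Lemma 3** *Let $n\ge2$ and $0<r\le1$. Suppose that $|x|\le\sqrt2$ on $[0,T]$ and $\int_0^T(g+\ell)\le4$. Then $[0,T]$ can be divided into at most $(12/r)^n$ consecutive intervals satisfying (8).*

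*Proof* Divide $[0,T]$ into at most $5/r$ blocks, on each of which the integral of $g+\ell$ is at most $r$. By (6), during one block the trajectory lies in a shell $\rho^2\le|x|^2\le\rho^2+2r$ with $0\le\rho\le\sqrt2$.

Let $t_0$ be the left endpoint of the block. Given $t_j$, let $t_{j+1}$ be the last time in the block with $|x(t)-x(t_j)|\le r$, and stop on reaching the right endpoint. Each interval $[t_j,t_{j+1}]$ satisfies (8). The initial points $x(t_j)$ of these arcs are at mutual distance at least $r$.

The open balls of radius $r/2$ about these points are disjoint. They lie between the radii $R_1=(\rho-r/2)_+$ and $R_2=\sqrt{\rho^2+2r}+r/2$. Here $R_2\le5/2$ and $R_2^2-R_1^2\le6r$. So the number of balls is at most
$$(R_2^n-R_1^n)(2/r)^n\le3n(5/2)^{n-2}\,r\,(2/r)^n .$$
Multiplying by $5/r$ gives $\frac{12}5n(5/r)^n\le(12/r)^n$. □

**Proposition 1** *Assume (4) with $c$ small enough. If $T\le1/\mu$ and $V\le1$ on $[0,T]$, then*
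$$E(T):=-\int_0^T\langle v,\dot u\rangle\,dt<\frac1{20}.$$

*Proof* Suppose not. After shortening the interval, we may assume that $E:=E(T)=1/20$. We have $|x|\le\sqrt2$, and (6) gives
$$\int_0^Tg\le2,\qquad\int_0^T\ell\le2. \tag{12}$$

**Case 1: $n\le2$.** By embedding $\mathbb R$ in $\mathbb R^2$, we may take $n=2$. Put $R=|x|$. Since $E\ne0$, the trajectory is not the equilibrium, so $R>0$ by uniqueness. Also $|v|\le3R$, and $R^2$ has total variation at most $8$ by (6) and (12).

Let $\rho=\operatorname{dist}(0,\mathbb R^2\setminus\Omega)\in[0,\infty]$ and $O=\{t\in[0,T]:R(t)\ge2\rho\}$. We first show that
$$\int_O|v|^2\le C. \tag{13}$$
For this we may assume $\rho<\infty$. There is then a unit vector $e$ with $\langle e,z\rangle\le\rho$ on $\Omega$. So the polar angle $\theta\in(0,2\pi)$, measured from $e$, is a $C^1$ function of time wherever $R>\rho$. There, $|v|^2=\dot R^2+R^2\dot\theta^2$. The term $\dot R^2\le3R|\dot R|$ has integral at most $12$. For the other term, the area formula gives
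$$\int_OR^2\dot\theta^2\,dt=\int_0^{2\pi}\sum_{t\in O,\ \theta(t)=\varphi}R(t)^2|\dot\theta(t)|\,d\varphi .$$

Fix $\varphi$ and a time $t$ in this sum with $\dot\theta(t)\ne0$. Let $t^+\le T$ be the first later time at which $R=\rho$ or $\theta=\varphi$. If $R(t^+)=\rho$, then
$$R(t)^2|\dot\theta(t)|\le3R(t)^2\le4|R(t)^2-R(t^+)^2| .$$
Otherwise $x(t)$ and $x(t^+)$ lie on the same ray and $\dot\theta(t)\dot\theta(t^+)\le0$. Hence
$$R(t)|\dot\theta(t)|\le|v(t)-v(t^+)|\le3|R(t)-R(t^+)|,$$
and the same bound on $R(t)^2|\dot\theta(t)|$ follows. The intervals $(t,t^+)$ are disjoint. At most one $t$ has no $t^+$, and it contributes at most $6$. So the sum is at most $38$, and (13) follows.

If $\rho=0$, then (13) gives $E\le Ca$. If $\rho>0$, then $u(0)=0$, so $|u|\le aR$. If $\rho=\infty$, then $v=-u$ and $E\le\frac12|u(x(T))|^2\le a^2$. If $0<\rho<\infty$, then $\rho|\nu|\le N_t(0)\le\ell$. Put $\phi=\min\{1,(5-R^2/\rho^2)_+\}$ and write
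$$-\langle v,\dot u\rangle=-(1-\phi)\langle v,\dot u\rangle+\phi\langle\nu,\dot u\rangle+\phi\,\frac{d}{dt}\tfrac12|u|^2 .$$
The first term has integral at most $Ca$ by (13). The second is at most $7a\ell$. The third has integral at most $Ca^2$ after integration by parts, because $|\dot\phi||u|^2\le5a^2|\frac{d}{dt}R^2|$.

Thus $E\le Ca$ in every case, which is a contradiction for small $c$.

**Case 2: $n\ge3$.** By (7), $|v|^2\le2\ell+4a^2$. Hence
$$\int_U|v|^2\le4+4a^2|U|\quad\text{for measurable }U\subset[0,T]. \tag{14}$$
In particular, $A^2:=\int_0^T|v|^2\le4+4a\kappa$, and
$$E\le aA^2\le4a+4a^2\kappa. \tag{15}$$

*Step 1: choice of scales.* Let $K\ge12$ be an absolute constant, to be fixed before $c$. Put
$$r=Ka^{2/n},\qquad \tau=\sqrt n\,r^{1/4},\qquad s=\tau/a,\qquad \varepsilon=a^2\kappa\tau .$$
By (4), $a\le c$ and $\varepsilon\le K^{1/4}c$, so we may assume $\varepsilon\le1$. Since $r\ge a$, we also have $s\ge a^{-3/4}\ge1$.

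If $\tau>1$, then (15) gives $E\le4a+4\varepsilon$, a contradiction for small $c$. So $\tau\le1$, and hence $r\le1$. By (14), the integral of $|v|^2$ over any set of measure at most $s$ is at most $5$. If $T\le s$, this gives $E\le5a$, again a contradiction. So $T>s$. Note also that
$$s\,a^2A^2\le4(a+\varepsilon). \tag{16}$$

Let $J=[0,T-s]$ and $\Delta_\sigma f(t)=f(t+\sigma)-f(t)$. Extend $v$ by zero outside $[0,T]$, and put
$$\omega(\sigma)=\|\Delta_\sigma v\|_{L^2(\mathbb R)},\qquad\omega_*=\max_{0\le\sigma\le s}\omega(\sigma).$$
For $\sigma,\sigma'\in[0,s]$, we have
$$\Big|E+\int_J\langle\dot u(t+\sigma'),v(t+\sigma)\rangle\,dt\Big|\le5a+aA\omega_*. \tag{17}$$
Indeed, replacing $v(t+\sigma)$ by $v(t+\sigma')$ changes the integral by at most $aA\omega_*$. The resulting integral covers $[0,T]$ except for a set of measure $s$.

*Step 2: variation of the velocity.* For $t\in J$, the inequality $N_t(x(t+s))\ge0$ reads
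$$\int_0^s\langle\nu(t),v(t+\sigma)\rangle\,d\sigma\le g(t).$$
Since $\nu(t)=\nu(t+\sigma)+\Delta_\sigma v+\Delta_\sigma u$, the integrand equals
$$g(t+\sigma)+\tfrac12|\Delta_\sigma v|^2+\tfrac12\Delta_\sigma(|v|^2)+\langle\Delta_\sigma u,v(t+\sigma)\rangle .$$
We integrate over $t\in J$. The first term is nonnegative. By (14),
$$\int_J|\Delta_\sigma v|^2\ge\omega(\sigma)^2-C,\qquad\int_J\Delta_\sigma(|v|^2)\ge-5 .$$
By (17), the last term has integral at least $-s(E+5a+aA\omega_*)$. Together with (12), this gives
$$\int_0^s\omega(\sigma)^2d\sigma\le Cs^2(1+aA\omega_*).$$
The function $\omega$ is even and subadditive. Averaging $\omega(\sigma)\le\omega(\sigma')+\omega(\sigma-\sigma')$ over $\sigma'\in[0,s]$ gives $\omega_*\le\frac3s\int_0^s\omega$. Hence $\omega_*^2\le Cs(1+aA\omega_*)$. By (16), we conclude that
$$\omega_*\le C\sqrt s,\qquad aA\omega_*\le C\sqrt{a+\varepsilon},\qquad \|\Delta_s\nu\|_{L^2(J)}\le\omega_*+saA\le C\sqrt s. \tag{18}$$

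*Step 3: reduction to the normal vectors.* Write $\Delta=\Delta_s$. Integrating (17) over $[0,s]^2$ gives
$$s^2(E-5a-aA\omega_*)\le-\int_J\langle\Delta u,\Delta x\rangle .$$
Now $-\Delta u=\Delta\nu+\Delta v$, and $\int_J\langle\Delta v,\Delta x\rangle=\int_J\frac{d}{dt}\frac12|\Delta x|^2\le4$. Therefore
$$E\le C\sqrt{a+\varepsilon}+\frac4{s^2}+\frac1{s^2}\int_J\langle\Delta\nu,\Delta x\rangle. \tag{19}$$

*Step 4: almost closed arcs.* By Lemma 3, $[0,T]$ splits into $M$ intervals satisfying (8), with
$$Ma^2\le(12/K)^n\le12/K .$$
Let $U$ be the set of $t\in J$ for which $[t,t+s]$ is not contained in one of these intervals. Then $|U|\le Ms$. By (14), $\|\Delta x\|_{L^2(U)}\le s(4+4a^2Ms)^{1/2}$. Using (18), we obtain
$$\frac1{s^2}\int_U\langle\Delta\nu,\Delta x\rangle\le C\big(s^{-1/2}+K^{-1/2}\big). \tag{20}$$

For $t\in J\setminus U$, put $t'=t+s$, and let $p(\cdot)$ be the map of Lemma 2 for the interval containing $[t,t']$. Since $N_t$ is affine and nonnegative on $\Omega$, we have $\eta N_t(x(t'))\le N_t(p(t'))$. The same holds with $t$ and $t'$ exchanged. Thus
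$$\begin{aligned}\eta\langle\Delta\nu,\Delta x\rangle&=\eta\big[N_t(x(t'))+N_{t'}(x(t))-g(t)-g(t')\big]\\ &\le N_t(p(t'))+N_{t'}(p(t))\\ &=N_t(p(t))+N_{t'}(p(t'))+\langle\Delta\nu,p(t')-p(t)\rangle .\end{aligned}$$
We integrate and apply Lemma 2 and (18). Since $n\sqrt r=\tau^2$ and $T\le\kappa/a$, this gives
$$\frac1{s^2}\int_{J\setminus U}\langle\Delta\nu,\Delta x\rangle\le\frac{C\big(n^2Mr+n\sqrt{rTs}\big)}{s^2}\le C\big(Ma^2\tau^2+\sqrt\varepsilon\big). \tag{21}$$

Combining (19)–(21), we find
$$E\le C\big(\sqrt{a+\varepsilon}+a^{3/8}+K^{-1/2}\big),$$
where $C$ does not depend on $K$ or $n$. Choosing first $K$ large and then $c$ small makes the right-hand side less than $1/20$. This is a contradiction. □

*Proof of Theorem 1* First let $x(0)\in\Omega\setminus\{0\}$. Dilating $x$, $u$ and $\Omega$ by a common factor preserves $a$ and $\mu$, so we may assume that $V(x(0))=1/2$. By Lemma 1, $\dot V\le-\mu V+\dot E$. As long as $V\le1$ and $t\le1/\mu$, Proposition 1 applies on every subinterval of $[0,t]$. Hence
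$$V(x(t))\le\tfrac12e^{-\mu t}+e^{-\mu t}E(t)+\int_0^t\mu e^{-\mu(t-\sigma)}\big(E(t)-E(\sigma)\big)d\sigma\le\tfrac12e^{-\mu t}+\tfrac1{20}.$$
By continuity, this holds on all of $[0,1/\mu]$, and $V(x(1/\mu))\le1/4$. Iterating, we obtain $V(x(t))\le3e^{-\mu t/2}V(x(0))$ for every trajectory in $\Omega$.

Consider the convex function $Q(x)=|x|^2+\langle u(0),x\rangle$, which is at least $|x|^2$ on $\Omega$. For $x\in\Omega$,
$$\langle u(0),x\rangle-(a+\tfrac12)|x|^2\le h(x)\le\langle u(0),x\rangle+\tfrac12a^2|x|^2 .$$
The left inequality comes from taking $q=0$ in the definition of $h$. The right one uses $\langle u(0),q\rangle\ge0$ on $\Omega$. Thus $V\le Q\le4V$ on $\Omega$, and every trajectory in $\Omega$ satisfies
$$Q(x(t))\le12e^{-\mu t/2}Q(x(0)). \tag{22}$$

It remains to obtain a bound proportional to $|x(0)|$ for arbitrary $x(0)\in\mathbb R^n$. By (3) and $0\in\Omega$, the point $\tilde x(t)=x(t)-e^{-t}x(0)$ lies in $\Omega$. By (1) with $p=0$,
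$$|y|^2\le Q(y)\le\langle x-u(x)+u(0),y\rangle\le(1+a)|x||y|,$$
so $Q(y)\le2|x|^2$.

Put $S=(4/\mu)\ln56$ and $Q_k=Q(\tilde x(kS))$, so that $Q_0=0$. Compare $x(kS+\cdot)$ with the trajectory starting at $\tilde x(kS)$. Gronwall's inequality and (22) give
$$|x(kS+t)|^2\le24e^{-\mu t/2}Q_k+2e^{6S-2kS}|x(0)|^2,\qquad0\le t\le S. \tag{23}$$
By (3), the convexity of $Q$ and (23),
$$Q_{k+1}\le e^{-S}Q_k+\int_0^Se^{t-S}Q(y(kS+t))\,dt\le56e^{-\mu S/2}Q_k+4e^{6S-2kS}|x(0)|^2 .$$
Since $56e^{-\mu S/2}=e^{-\mu S/4}$ and $\mu/4<2$, it follows that $Q_k\le B_1e^{-\mu kS/4}|x(0)|^2$, where $B_1$ depends only on $\mu$. Substituting this into (23) completes the proof. □

**Remark 2** The best rate given in [5, Remark 5] is asymptotic to $\lambda/(2\kappa^2)$ as $\kappa\to\infty$. With the largest $\alpha$ allowed by (4), our rate is of order $\lambda\kappa^{-1}$ for $n\le2$, and of order $\lambda\kappa^{-1-2n/(4n+1)}$ for fixed $n\ge3$. We have not optimized $c$ or $B$. The improvement therefore concerns large $\kappa$, and for moderate $\kappa$ the explicit conditions of [5,12] may allow larger steps.

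**Remark 3** The crude estimate (15) alone would require $\alpha L$ to be of order $\kappa^{-1/2}$. Lemma 2 is what allows us to pass this exponent.

## 4 An example with a periodic trajectory

We now show that the dependence on $\gamma$ in (4) cannot be removed when $n\ge3$.

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $n\ge3$, and let $\alpha,\gamma,L>0$ satisfy*
$$C_0(\gamma/L)^{1/3}\le\alpha L\le1 .$$
*Then there are a compact convex set $\Omega\subset\mathbb R^n$ and an $L$-Lipschitz operator $F$, strongly pseudomonotone on $\Omega$ with modulus $\gamma$, such that (2) has a nonconstant periodic trajectory in $\Omega$ for every $\lambda>0$.*

The example couples a planar rotation with a third coordinate confined to a thin slab. Short pulses raise this coordinate, and its subsequent decay pushes the rotation outward.

*Proof* By embedding and a change of time, it suffices to treat $n=3$ and $\lambda=1$. The notation in this proof is independent of Sect. 3.

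*Step 1: the operator.* Let $b>0$ be smaller than a suitable absolute constant. Put $\delta=1/2000$ and
$$\Omega=\{(z,w)\in\mathbb R^2\times\mathbb R:\ |z|\le2,\ 0\le w\le b^2\}.$$
Write $z=R(\cos\theta,\sin\theta)$, $z^\perp=(-z_2,z_1)$ and $e_1=(1,0)$.

For $0\le j<k:=\lfloor1/(3b)\rfloor$, call $[3bj,\,3bj+3\delta b]$ the $j$-th *pulse*. Let $\chi(\theta)$ be the continuous $2\pi$-periodic function that vanishes outside the pulses, equals $10$ on the middle third of each pulse, and is affine on the other two thirds. Define
$$\psi(R)=(2R-1)_+^2,\qquad q(z)=\chi(\theta)\psi(R),\qquad G(z)=\chi(\theta)\psi'(R)\,z/R .$$
Both $q$ and $G$ vanish for $R\le1/2$. On $\{|z|\le2\}$, they are bounded by $C$ and are $(C/b)$-Lipschitz.

For $m\in[10^{-7}b^4,\,2b^4]$, set
$$u(z,w)=\Big(-bz^\perp+mz+b^2w\,(G(z)-e_1),\ \ b^2(3+z_1-q(z))+bw\Big).$$
This operator is $Cb$-Lipschitz on $\Omega$.

*Step 2: strong pseudomonotonicity.* Let $x=(z,w)$ and $\hat x=(\hat z,\hat w)$ lie in $\Omega$. Put
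$$H(z,w)=(wG(z),-q(z)),\qquad \sigma=\langle z^\perp,\hat z\rangle,\qquad d=b^2|\hat z-z|+|\hat w-w|\le5b^2 .$$
We claim that
$$\langle H(\hat x)-H(x),\hat x-x\rangle\ge-\frac Cb\,|\sigma|\,d. \tag{24}$$
The left-hand side vanishes if $|z|,|\hat z|\le1/2$. By symmetry, we may therefore assume $|z|\ge1/2$. Put $e=z/|z|$. The function $f(t)=q(te)$ is convex and $C^1$ on $[-2,2]$, and $G(te)=f'(t)e$. Let $t=|z|$, $\hat t=\langle\hat z,e\rangle$ and $\bar x=(\hat te,\hat w)$. Then
$$\langle H(\bar x)-H(x),\hat x-x\rangle=\hat w\big[f(t)-f(\hat t)-f'(\hat t)(t-\hat t)\big]+w\big[f(\hat t)-f(t)-f'(t)(\hat t-t)\big]\ge0 .$$
Moreover, $|\hat z-\hat te|=|\sigma|/|z|\le2|\sigma|$. So replacing $H(\bar x)$ by $H(\hat x)$ changes this inner product by at most $(C/b)|\sigma|d$. This proves (24).

Suppose now that $\beta:=\langle u(x),\hat x-x\rangle\ge0$. The definition of $u$ gives $|\beta+b\sigma|\le Cb^2d$, so $b|\sigma|\le\beta+Cb^2d$. The map $u-b^2H$ is affine, and its matrix has symmetric part $\operatorname{diag}(m,m,b)$. By (24),
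$$\langle u(\hat x),\hat x-x\rangle\ge\beta+m|\hat z-z|^2+b|\hat w-w|^2-Cd\beta-Cb^2d^2 .$$
For small $b$ we have $Cd\le1$. Also $b^2d^2\le2b^6|\hat z-z|^2+2b^2|\hat w-w|^2$. Hence, for small $b$, the right-hand side is at least $\frac m2|\hat x-x|^2$. So $u$ is strongly pseudomonotone with modulus $m/2$.

*Step 3: one revolution.* Consider $\dot x=P_\Omega(x-u(x))-x$, and put $W=w/b^2\in[0,1]$. Start at $R=1$, $\theta=0$ and $W=W_0\in[0,1]$. While $0.9\le R\le1.1$, the constraint on $z$ is inactive, and
$$\dot R=b^4W(\cos\theta-\chi\psi')-mR,\qquad \dot\theta=b-\frac{b^4W\sin\theta}{R},$$
$$\dot W=-W+P_{[0,1]}\big((1-b)W-3-z_1+\chi\psi\big).$$
Thus $|\dot R|\le Cb^4$ and $b/2\le\dot\theta\le2b$. For small $b$, the angle reaches $2\pi$ at a time $T\le4\pi/b$, and $R$ stays in $[0.9,1.1]$ until then. The values $R(T)$ and $W(T)$ depend continuously on $(m,W_0)$.

In this range of $R$, we have $\psi\ge0.64$ and $\psi'\le4.8$. Consequently $\dot W=-W$ where $\chi=0$, and $\dot W=1-W$ where $\chi=10$. Everywhere, $\dot W\ge-W$.

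A pulse lasts at most $6\delta$ in time, and its middle third lasts at least $\delta/2$. Let $\overline W$ be the value of $W$ at the end of the pulse. Then
$$\overline W\ge e^{-6\delta}(1-e^{-\delta/2})\ge\delta/3,$$
and $W\le e^{6\delta}\,\overline W$ during the pulse. The gap from the end of the $j$-th pulse to the angle $3b(j+1)\le1$ lasts at least one unit of time. On the pulse and the gap, $\cos\theta\ge1/2$. So the integral of $W(\cos\theta-\chi\psi')$ over the pulse and the gap is at least
$$\overline W\Big[\tfrac12(1-e^{-1})-288\,\delta e^{6\delta}\Big]\ge\frac{\overline W}6\ge\frac\delta{18}.$$
After the last gap, $\dot W=-W$, so the rest of the revolution contributes at least $-1$. For small $b$ we have $k\ge1/(4b)$ and
$$\int_0^TW(\cos\theta-\chi\psi')\,dt\ge\frac{\delta}{72b}-1\ge\frac{5\cdot10^{-6}}{b}.$$

*Step 4: closing the trajectory.* Since $\int_0^TR\,dt\le14/b$, the last estimate gives $R(T)>1$ when $m=10^{-7}b^4$. When $m=2b^4$, we have $\dot R\le b^4-1.8b^4<0$, so $R(T)<1$. Moreover, $W(T)-W_0$ is nonnegative for $W_0=0$ and nonpositive for $W_0=1$.

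The Poincaré–Miranda theorem [8] states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if, for $i=1,2$, its $i$-th component has opposite weak signs on the two sides where the $i$-th variable is extreme. Hence there is a pair $(m,W_0)$ with $R(T)=1$ and $W(T)=W_0$. The corresponding trajectory is periodic and nonconstant.

Finally, take $F=u/\alpha$ and $b=c_1\alpha L$, where $c_1$ is a small absolute constant. Then $F$ is $L$-Lipschitz. It is strongly pseudomonotone with modulus
$$\frac m{2\alpha}\ge\tfrac12\,10^{-7}c_1^4\,(\alpha L)^3L,$$
which is at least $\gamma$ if $C_0$ is large enough. □

For $\kappa\ge1$, let $a_n(\kappa)$ be the supremum of the numbers $a$ such that $\alpha L\le a$ guarantees global exponential stability for every $L$-Lipschitz, strongly pseudomonotone problem in $\mathbb R^n$ with modulus $L/\kappa$. Theorems 1 and 2 give the following bounds.

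**Corollary 1** *If $n\le2$, then $a_n(\kappa)\ge c$ for all $\kappa\ge1$. If $n\ge3$ and $\kappa\ge\max\{1,C_0^3\}$, then*
$$c\,(\sqrt n\,\kappa)^{-2n/(4n+1)}\le a_n(\kappa)\le C_0\,\kappa^{-1/3}.$$
*In particular, $\inf_{\kappa\ge1}a_n(\kappa)>0$ if and only if $n\le2$.*

## 5 Conclusion

Under the assumptions of [5], we have enlarged the order of the admissible step size in every fixed dimension. In dimensions one and two, a sufficiently small multiple of $1/L$ is always admissible. In higher dimensions, the critical value of $\alpha L$ lies between constant multiples of $\kappa^{-2n/(4n+1)}$ and $\kappa^{-1/3}$ for large $\kappa$.

The exact exponent for $n\ge3$ remains open. Our proof uses finite dimensionality in Lemmas 2 and 3, and we do not know whether an exponent smaller than $1/2$ holds uniformly in the dimension.
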